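# Minimum "Norm" Neural Networks Are Unique Splines, Except for ReLU-Type Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representer theorems show that *some* minimum "norm" two-layer network interpolating univariate data is a spline with few knots. We determine *all* minimizers, for every data set and every activation generated by a Pólya frequency function and a real-rooted differential operator. The minimizer is unique unless the transfer function is a polynomial vanishing at the origin. In particular, it is unique for sigmoid, tanh, softplus and Gaussian networks. In the remaining case, which includes every positive integer power of the ReLU, we describe the whole solution set and find the exact least width of an optimal network.

**Key words.** splines, neural networks, total variation, uniqueness, Pólya frequency functions

**AMS subject classifications.** 41A15, 41A52, 44A60, 46E27, 68T07

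## 1. Introduction

A wide network can fit a data set in many ways, and a penalty on its weights is meant to choose among them. Following work on the ReLU [21], Parhi and Nowak [18, Theorem 4.4] identified this choice when the activation is a Green's function of an operator $L$. Given $M$ data points and at least $M-N_0$ neurons, where $N_0=\dim\ker L$, minimizing the network "norm" is equivalent to minimizing $\|Lf\|_{\mathcal M}$. Their proof uses the representer theorem of [10, 25], so it shows that the *extreme points* of the solution set have at most $M-N_0$ knots. The multivariate extension [19] likewise gives the existence of a sparse solution. Neither decides whether the minimizer is unique, or how wide a network must be for a given data set.

For $L=D^2$ these questions are settled. Debarre, Denoyelle, Unser and Fageot [8] describe the solution set and its sparsest members; see also [11], and [20] for $D^m$ with free sites. ReLU solutions can be made sparse by changing the penalty [3, 16, 9]. Complete answers are also known for Fourier samples on the torus [6, 7]. For kernels such as the Gaussian, the uniqueness theorems we know of assume that the data come from a sparse measure that is nonnegative or well separated [4, 22, 1].

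We answer both questions for point samples, with the penalty of [18] and no assumption on the data. Our class of operators includes polynomial splines of every order $m\ge2$, exponential splines with real exponents, and the infinite-order operators behind the sigmoid, tanh, softplus and Gaussian. There are two cases.

- If the transfer function is not a polynomial vanishing at $0$, there is exactly one minimizer, and it has at most $M-N_0$ knots (Theorem 4.6).
- Otherwise, uniqueness for all labels holds exactly when $M<m+N_0$, where $m$ is the order. The solution set is a product of moment problems, and we determine every possible number of knots (Theorem 4.9). The case $L=D^2$ recovers the knot count of [8].

The main step is to count the peaks of two functions: a dual certificate and the difference of two solutions. Each has its knots where the other has extrema or zeros, and the two counts are incompatible. The count refines the variation-diminishing and zero-counting arguments of Schoenberg and Whitney [23, 24]. Certificates are used as in [5, 8], and the moment theory is classical [13, 15].

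Sections 2 and 3 set up the inverse problem and the networks. Section 4 proves the main theorems. Section 5 identifies the activations covered, section 6 treats other "norms", and section 7 discusses two examples.

## 2. Splines and Dual Certificates

### 2.1. Preliminaries

Let $\mathcal M(\mathbb R)=C_0(\mathbb R)'$ be the space of finite signed measures. Fix a smooth, even, compactly supported probability density $\rho$ that is nonincreasing on $[0,\infty)$. Write $u_\varepsilon=u*\varepsilon^{-1}\rho(\cdot/\varepsilon)$.

**Definition 2.1** (cf. [23]). A *Pólya law* $\Lambda$ is the distribution of
$$\tau+\sqrt{2\gamma}\,Y+\sum_j a_j(X_j-1).$$
Here $Y$ is standard normal, the $X_j$ are standard exponential, and all are independent. We require $\gamma\ge0$, $a_j\in\mathbb R\setminus\{0\}$ and $\sum a_j^2<\infty$. The sum may be empty. Let $n_+$ and $n_-$, possibly infinite, count the positive and negative $a_j$.

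For imaginary $s$,
$$\int e^{-sx}\,d\Lambda(x)=\frac1{E(s)},\qquad E(s)=e^{-\gamma s^2+\tau s}\prod_j(1+a_js)e^{-a_js}.$$
Hence convolution with $\Lambda$ is injective on $\mathcal M(\mathbb R)$. Changing $\tau$ only shifts the biases of a network, so we take $\tau=\sum a_j$ whenever $\sum|a_j|<\infty$.

**Definition 2.2.** Let $Q\neq0$ be a real polynomial of degree $N_0\ge0$ with only real roots, and let $\Lambda$ be a Pólya law. Their *order* is $m=N_0+n_++n_-$ if $\gamma=0$, and $m=\infty$ otherwise. Assume $m\ge2$. Put
$$\mathcal M_L=\{f\in C(\mathbb R): Q(D)f=\Lambda*\mu\text{ for some }\mu\in\mathcal M(\mathbb R)\},\qquad Lf:=\mu .$$
We call $L$ *Pólya-admissible*, with transfer function $H=QE$. We call it *exceptional* if $m<\infty$ and $H(0)=0$.

Throughout, $L$ is Pólya-admissible. An *$L$-spline* is an $f\in\mathcal M_L$ for which $Lf$ has finite support; the points of that support are its *knots*. Fix a Green's function $\sigma$, so that $L\sigma=\delta_0$. Replacing $Q(s)$ by $Q(-s)$, and $\Lambda$ by its reflection $\check\Lambda$, defines $L^*$.

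**Fact 2.3.** The map $L:\mathcal M_L\to\mathcal M(\mathbb R)$ is onto, with kernel $\ker Q(D)$. By Rolle's theorem, a nonzero element of this kernel has fewer than $N_0$ zeros. If $m=\infty$, then $\Lambda$ has a smooth density. If $m<\infty$, then $Lf=H(D)f$, and $\mathcal M_L$ contains every compactly supported continuous $g$ with $H(D)g\in\mathcal M(\mathbb R)$.

### 2.2. The inverse problem and its dual

Fix *sites* $x_1<\dots<x_M$, with $M>N_0$, and labels $y_i\in\mathbb R$. Let $\mathcal S$ be the solution set, and $C_*$ the value, of
$$\min_{f\in\mathcal M_L}\|Lf\|_{\mathcal M}\quad\text{s.t.}\quad f(x_i)=y_i,\quad i=1,\dots,M. \tag{2.1}$$
For each $\lambda\in\mathbb R^M$ with $\sum\lambda_ic(x_i)=0$ for all $c\in\ker L$, put $\eta_\lambda(t)=\sum\lambda_i\sigma(x_i-t)$. Let $U$ be the space of these functions.

**Lemma 2.4.** *The space $U$ lies in $C_0(\mathbb R)$ and has dimension $M-N_0$. We have*
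$$\eta_\lambda=\check\Lambda*B,\qquad Q(-D)B=\sum_i\lambda_i\delta_{x_i},\qquad \operatorname{supp}B\subset[x_1,x_M]. \tag{2.2}$$
*The operator $L$ maps the interpolants bijectively onto the measures $\mu$ with $\int\eta_\lambda\,d\mu=\lambda\cdot y$ for all $\eta_\lambda\in U$. The set $\mathcal S$ is nonempty. There is a certificate $\eta\in U$, with $\|\eta\|_\infty=1$, such that $\int\eta\,d(Lf)=C_*$ for every interpolant $f$.*

*Proof.* Let $B=\sum\lambda_iG_Q(x_i-\cdot)$, where $G_Q$ is the causal fundamental solution of $Q(D)$. The condition on $\lambda$ gives the stated support. For $f\in\mathcal M_L$,
$$\sum_i\lambda_if_\varepsilon(x_i)=\langle B,Q(D)f_\varepsilon\rangle=\int(\check\Lambda*B)_\varepsilon\,d(Lf).$$
Since $m\ge2$, we have $\check\Lambda*B\in C_0(\mathbb R)$, so we may let $\varepsilon\to0$. Taking $f=\sigma(\cdot-t)$ gives (2.2). The dimension and the bijection follow from Fact 2.3. By the Hahn–Banach theorem, $C_*$ is attained and equals the norm of the functional $\eta_\lambda\mapsto\lambda\cdot y$ on $U$. Choose $\eta$ attaining that norm. ∎

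Thus an interpolant is optimal exactly when the positive and negative parts of $Lf$ are carried by $\{\eta=1\}$ and $\{\eta=-1\}$, respectively.

## 3. Neural Network Architectures and Least Width

As in [18], consider
$$\varphi(x)=\sum_{n=1}^Nv_n\sigma(w_nx+b_n)+c(x),\qquad c\in\ker L, \tag{3.1}$$
with "norm" $\|v\|_1$. Call $\sigma$ *reflectable* if $\sigma(-\cdot)\pm\sigma\in\ker L$ for one choice of sign. In that case we allow $w_n=\pm1$; otherwise we take $w_n=1$. A network is *optimal* if it interpolates and $\|v\|_1=C_*$. Let $N_*$ be the least number of knots of a spline in $\mathcal S$.

**Proposition 3.1.** *Every interpolating network has $\|v\|_1\ge C_*$. The optimal networks of width $N$ compute exactly the splines in $\mathcal S$ with at most $N$ knots. If $N<N_*$, the infimum of $\|v\|_1$ at width $N$ exceeds $C_*$.*

*Proof.* We have $L\varphi=\sum\pm v_n\delta_{-w_nb_n}$, so $\|L\varphi\|_{\mathcal M}\le\|v\|_1$. Any spline is represented with equality by one neuron per knot. If the infimum at width $N$ equals $C_*$, take a weak* limit of the measures $L\varphi$. It has at most $N$ atoms, and it is feasible because $U\subset C_0(\mathbb R)$. ∎

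This is the equivalence of [18] in our setting. It leaves two questions.

**Question 3.2.** When do all optimal networks compute the same function?

**Question 3.3.** When they do not, what are $\mathcal S$ and $N_*$?

## 4. Neural Networks and Unique Splines

### 4.1. Counting peaks

**Definition 4.1.** Let $u$ be continuous on an interval $I$. A *chain* is a sequence $s_1<\dots<s_K$ in $I$, with all $u(s_j)\ne0$, for which there are $r_j\in(s_j,s_{j+1})$ with
$$|u(r_j)|<\min\{|u(s_j)|,|u(s_{j+1})|\},\qquad 1\le j<K.$$
Let $\operatorname{pk}(u;I)$ be the supremum of the lengths of chains, and let $\operatorname{pk}(u)=\operatorname{pk}(u;\mathbb R)$.

We use four immediate properties.

- **(P1)** The count is lower semicontinuous under pointwise convergence, and is the same for $I$ and its interior.
- **(P2)** If $u$ has $k$ zeros in an open interval $I$ and vanishes on no subinterval, then $\operatorname{pk}(u;I)\ge k+1$.
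- **(P3)** If $|u|\le1$ on $I$, points in distinct components of $\{|u|=1\}$ form a chain.
- **(P4)** If $\nu$ is a finitely supported measure and $\varepsilon$ is small, $\operatorname{pk}(\nu_\varepsilon;I)$ is at most the number of atoms in $\overline I$.

By (P1), a given chain survives mollification. We may also move a finite end of $I$ slightly inward first, so that an atom at that end is not counted.

A nonzero multiple of $D-c$, with $c\in\mathbb R$, is said to *score* on $u$ at an end of $I$ if $e^{-cx}u(x)\to0$ there. Every factor scores at an end near which $u$ vanishes. On a bounded function, $1+aD$ scores at $-\infty$ if $a>0$, and at $+\infty$ if $a<0$.

**Lemma 4.2.** *Let $I$ be open and $u\in C^1(I)$. Suppose that $T=D-c$ scores on $u$ at $\ell\in\{0,1,2\}$ specified ends, and that $u\not\equiv0$ if $\ell=2$. Then*
$$\operatorname{pk}(Tu;I)\ge\operatorname{pk}(u;I)-1+\ell .$$

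*Proof.* We may assume $u\not\equiv0$. Take a chain of length $K\ge1$, and put $\epsilon_j=\operatorname{sgn}u(s_j)$.

Suppose $c=0$. Then $\epsilon_ju'$ is positive somewhere in $(r_{j-1},s_j)$ and negative somewhere in $(s_j,r_j)$. A scoring end can serve as $r_0$ or $r_K$. Unless $K=1$ and $\ell=0$, it follows that $u'$ is nonzero and has at least $K-2+\ell$ sign changes. This gives the claim.

Suppose $c\ne0$. After rescaling and possibly reflecting, $T=1+aD$ with $a>0$. Put $\psi=Tu$. For $r<s$, Cauchy's mean value theorem applied to $e^{x/a}u$ and $e^{x/a}$ gives
$$u(s)=\theta u(r)+(1-\theta)\psi(\xi),\qquad 0<\theta<1,\quad r<\xi<s. \tag{4.1}$$
For $j\ge2$, applying this on $(r_{j-1},s_j)$ gives a point $s_j'$ there with $\epsilon_j\psi(s_j')\ge|u(s_j)|$.

If the left end scores, there is also such a point $s_1'<s_1$. Otherwise $e^{x/a}(\epsilon_1u-|u(s_1)|)$ would decrease strictly from a nonpositive limit to the value $0$ at $s_1$.

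Applying (4.1) on $(s_j,r_j)$ gives a point where $\epsilon_j\psi<|u(r_j)|$. So $|\psi|$ takes the value $|u(r_j)|$ between $s_j'$ and $s_{j+1}'$, and the $s_j'$ form a chain.

If the right end scores, $e^{x/a}\epsilon_Ku$ decreases somewhere beyond $s_K$. There $\epsilon_K\psi<0$, which adds one more point to the chain. ∎

**Corollary 4.3.**

*(a) If $w$ is continuous with compact support and $\Lambda$ is any Pólya law, then $\operatorname{pk}(\Lambda*w)\le\operatorname{pk}(w)$. The same holds on $(\alpha,\infty)$ if $\Lambda$ is the law of $\sum a_jX_j$ with summable negative $a_j$.*

*(b) An $L$-spline $f$ with $K$ knots has $\operatorname{pk}(f)\le K+N_0$.*

*(c) Every $\eta\in U$ has $\operatorname{pk}(\eta)\le M-N_0$.*

*Proof.* (a) Convolving a bounded continuous $\psi$ with the law of $aX_1$ gives a bounded $u$ with $(1+aD)u=\psi$. This factor scores at one end, which is $+\infty$ if $a<0$. So the convolution does not increase the count. Every Pólya law is a weak limit of translates of finite convolutions of such laws; for the Gaussian part, use the central limit theorem. In the half-line case no translation is needed. Now apply (P1).

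(b) Applying $Q(D)$ to $f_\varepsilon$ loses at most $N_0$ peaks and gives $\Lambda*(Lf)_\varepsilon$. Use (a) and (P4).

(c) For $\eta\ne0$, part (a) gives $\operatorname{pk}(\eta_\varepsilon)\le\operatorname{pk}(B_\varepsilon)$. Each factor of $Q(-D)$ then scores at both ends, and the result has at most $M$ peaks. ∎

### 4.2. Operators of finite order

Let $m<\infty$, and let $G$ be the causal fundamental solution of $H(D)$. A *block* is an interval $A=[x_a,x_b]$ with $a<b$; it is a *cell* if $b=a+1$. On $A$, define
$$V(A)=\ker H(-D)+\operatorname{span}\{G(x_i-\cdot):a<i<b\}.$$
If $A$ contains $M_A$ sites, this space has dimension $d(A)=m+M_A-2$.

Suppose either that $A=\mathbb R$ and $0\ne\eta\in U$, or that $A$ is a block and $\eta\in V(A)$. Assume $|\eta|\le1$ on $A$, and put $Z=\{t\in A:|\eta(t)|=1\}$. This set is compact, and $\eta$ is an exponential polynomial on each cell and each tail. So $Z$ has finitely many components, each a point or a block. We call the latter *plateaus*. On a plateau $H(-D)1=0$, so plateaus occur only for exceptional $L$.

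**Lemma 4.4.** *In this setting, let $g\in\mathcal M_L$ vanish at all sites and outside $A$, and let $Lg$ be carried by $Z$. Then $g$ vanishes outside the plateaus.*

*Proof.* Suppose $g\not\equiv0$ on a component $J$ of the complement of the plateaus in $\mathbb R$. On $J$, the function $g$ has finitely many knots. Choose a maximal open interval $I\subset J$ on no subinterval of which $g$ vanishes identically. Then $I\subset A$, and each end of $I$ is of one of three types.

- It is *infinite*.
- It is *flat*: it lies in $J$, and $g$ vanishes just beyond it. Such an end is a knot of $g$.
- It is a *plateau end*. Such an end is a site, and it is a knot of $\eta$ because $\eta$ is not analytic there.

Let $k$ be the number of sites in $I$, let $K$ be the number of knots of $g$ in $\overline I\cap J$, and let $h$ be the number of plateau ends.

*Counting for $g$.* Extend $g|_I$ to $\tilde g$ on $\mathbb R$, by zero across flat ends and analytically across plateau ends. Then $H(D)\tilde g$ consists of $K$ atoms, and $\operatorname{pk}(\tilde g)\ge k+h+1$ by (P2). Apply to $\tilde g_\varepsilon$ the factors of $Q(D)$, and then those of $E(D)$. If $\Gamma_g$ is the total number of scores, Lemma 4.2 gives
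$$k+h+1-m+\Gamma_g\le K. \tag{4.2}$$

*Counting for $\eta$.* Form $I'\subset A$ by extending $I$ half a cell beyond each plateau end. It contains $k+h$ sites. The $K$ knots and the $h$ plateau ends lie in distinct components of $Z$, so $\operatorname{pk}(\eta;I')\ge K+h$. Apply to $\eta_\varepsilon$ first the factor $D$, if $L$ is exceptional, then the factors of $E(-D)$, and then the remaining factors of $Q(-D)$. With $\Gamma_\eta$ scores, we get
$$K+h-m+\Gamma_\eta\le k+h. \tag{4.3}$$

We count the following scores at each end.

| End of $I$ | for $\tilde g$ | for $\eta$ |
|---|---|---|
| $-\infty$ | $n_+$ | $N_0+n_-$ |
| $+\infty$ | $n_-$ | $N_0+n_+$ |
| flat | $m$ | $0$ |
| plateau | $0$ | $m-1$ |

At an infinite end, the factors of $E(\pm D)$ act on functions bounded near that end. The initial $D$ scores there because $\eta_\varepsilon\to0$, and the remaining factors of $Q(-D)$ act on compactly supported functions by (2.2). Beyond a flat end, $\tilde g$ vanishes. Inside a plateau, $\eta'$ vanishes.

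The nonvanishing hypothesis of Lemma 4.2 also holds. A factor is counted twice for $\tilde g$ only if there is a flat end, and then $H(D)\tilde g\ne0$. A factor is counted twice for $\eta$ only if $I'=\mathbb R$ or $h>0$, and then $H(-D)\eta\ne0$ on $I'$.

The table gives $\Gamma_g+\Gamma_\eta=2m-h$. Adding (4.2) and (4.3) yields $1\le0$, a contradiction. ∎

### 4.3. Operators of infinite order and uniqueness

**Lemma 4.5.** *Let $m=\infty$, and let $g\not\equiv0$ be an $L$-spline that vanishes on an interval. After possibly reflecting the line, the following hold.*

- *We have $\gamma=0$, $n_-<\infty$ and $\sum|a_j|<\infty$.*
- *For some $\alpha\in\mathbb R$, the function $g$ vanishes on $(-\infty,\alpha]$ and on no subinterval of $(\alpha,\infty)$.*
- *All knots of $g$ lie in $[\alpha,\infty)$.*

*Proof.* Let $\nu=Lg$ have $K$ atoms. Elements of $\ker L$ are analytic, so $\nu\ne0$. Hence $F=Q(D)g=\Lambda*\nu$ is nonzero and vanishes on an interval. If $\gamma>0$ then $F$ would be analytic, so $\gamma=0$. Reflecting if necessary, assume $n_+=\infty$.

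Applying finitely many of the factors $1+a_jD$ to $F$ gives the convolution of $\nu$ with a translate of another Pólya law of infinite order. By Corollary 4.3(b), with $Q=1$, the result has at most $K$ peaks.

Suppose $g$ vanishes near $z$. Each factor with $a_j>0$ scores at both ends of $(-\infty,z)$. If $F\not\equiv0$ there, $K$ such factors would produce more than $K$ peaks. So $F$, and therefore $g$, vanishes on $(-\infty,z)$. The same count on $(z,\infty)$, where $F\not\equiv0$, gives $n_-<\infty$. The supremum $\alpha$ of all such $z$ is finite and has the second property.

Put $F_r=\prod_{j\le r}(1+a_jD)F$ and $\tau_r=\tau-\sum_{j\le r}a_j$. The function $F_r(\cdot+\tau_r)$ vanishes on $(-\infty,\alpha-\tau_r)$. It is the convolution of $\nu$ with the law of $\sum_{j>r}a_j(X_j-1)$, so it tends to $\nu$ as a distribution. If $\sum|a_j|=\infty$, then $\tau_r\to-\infty$, which forces $\nu=0$. Thus the series converges, $\tau_r\to0$, and $\nu$ vanishes on $(-\infty,\alpha)$. ∎

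We can now answer Question 3.2.

**Theorem 4.6.** *Let $L$ be Pólya-admissible and not exceptional. For every data set with $M>N_0$, problem (2.1) has exactly one solution $f_*$. It is an $L$-spline with $N_*\le M-N_0$ knots. At every width $N\ge N_*$, every minimum "norm" interpolating network computes $f_*$.*

*Proof.* Let $\eta$ be a certificate and $Z=\{|\eta|=1\}$. We first show that $Z$ contains no interval. For $m<\infty$ this was noted above.

Let $m=\infty$, and suppose $\eta=\pm1$ near $z$. For small $t>0$, the $L^*$-spline $\eta(\cdot+t)-\eta$ vanishes near $z$. By Lemma 4.5 it vanishes on a half-line containing $z$. Then $\eta$ is periodic on that half-line, contradicting $\eta\in C_0(\mathbb R)$.

By (P3) and Corollary 4.3(c), $|Z|\le M-N_0$. Every solution is therefore a spline with knots in $Z$.

Let $g$ be the difference of two solutions. If $m<\infty$, Lemma 4.4 gives $g=0$. So let $m=\infty$, and suppose $g\not\equiv0$ has $K$ knots. If $g$ vanishes on no interval, then (P2) and Corollary 4.3(b) give the contradiction
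$$M+1\le\operatorname{pk}(g)\le K+N_0\le M.$$

Otherwise Lemma 4.5 applies. Let $k$ be the number of sites in $(\alpha,\infty)$, and let $\Lambda_+$ be the law of $\sum_{a_j>0}a_jX_j$.

Start from $g_\varepsilon$, which has at least $k+1$ peaks. The factors of $Q(D)$ score at $-\infty$. The $n_-$ factors $1+a_jD$ with $a_j<0$ then score at both ends. What remains is $\Lambda_+*(Lg)_\varepsilon$, so Corollary 4.3(a) gives
$$k+1+n_-\le K.$$

On the other hand, $\eta_\varepsilon$ has at least $K$ peaks on some $(\alpha',\infty)$ with $\alpha'>\alpha$. The factors $1-a_jD$ with $a_j<0$ lose at most $n_-$ peaks and leave $\check\Lambda_+*B_\varepsilon$. Passing to $B_\varepsilon$ loses none, by the half-line case of Corollary 4.3(a). The factors of $Q(-D)$ score at $+\infty$. Thus $K-n_-\le k$, a contradiction.

The statement about networks follows from Proposition 3.1. ∎

### 4.4. Exceptional operators

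Let $L$ be exceptional, so that $1\in V(A)$ for every block $A$.

**Lemma 4.7.** *A measure $\nu$ on a block $A$ annihilates $V(A)$ if and only if $\nu=Lg$ for some $g\in\mathcal M_L$ that vanishes outside $A$ and at all sites.*

*Proof.* Write $A=[x_a,x_b]$. The only candidate is the continuous function $g(x)=\int G(x-t)\,d\nu(t)$. On $A$, the functions $G(x-\cdot)$ with $x>x_b$ span $\ker H(-D)$. Together with those for interior sites $x$, they span $V(A)$. ∎

For a positive measure $\mu$, let $\mathcal P(A,\mu)$ be the set of positive measures on $A$ that agree with $\mu|_A$ on $V(A)$. Call $\mu$ *interior on $A$* if $\int_Au\,d\mu>0$ for every nonzero $u\ge0$ in $V(A)$.

**Lemma 4.8.** *Let $\mu$ be interior on $A$, and put $d=d(A)$.*

*(a) Some member of $\mathcal P(A,\mu)$ dominates a positive multiple of Lebesgue measure on $A$.*

*(b) Some member is supported on exactly $K$ points if and only if $K\ge\lceil d/2\rceil$.*

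*(c) The member supported on $\lceil d/2\rceil$ points is unique if $d$ is even. There is a continuum of such members if $d$ is odd.*

*Proof.* See Appendix A. This lemma belongs to the theory of Gaussian quadrature for splines [15]. ∎

The next theorem answers Question 3.3.

**Theorem 4.9.** *Let $L$ be exceptional of order $m$. Every data set with $M>N_0$ determines disjoint blocks $A_1,\dots,A_R$, with $R\ge0$, and signs $\epsilon_1,\dots,\epsilon_R$ for which the following hold.*

*(i) Fix any $f_0\in\mathcal S$. Outside the blocks, $Lf_0$ consists of finitely many atoms, say $K_0$. An interpolant $f\in\mathcal M_L$ lies in $\mathcal S$ if and only if $f=f_0$ outside the blocks and $\epsilon_rLf\ge0$ on each $A_r$.*

*(ii) If $A_r$ contains $M_r$ sites, the least width of an optimal network is*
$$N_*=K_0+\sum_{r=1}^R\left\lceil\frac{M_r+m-2}{2}\right\rceil\le M-N_0. \tag{4.4}$$
*The solution with $N_*$ knots is unique if and only if every $M_r+m$ is even.*

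*(iii) If $R=0$, the solution is unique. If $R>0$, there are solutions with exactly $K$ knots for every $K\ge N_*$, and there are solutions that are not splines.*

*(iv) For any fixed sites, the solution is unique for all labels if and only if $M<m+N_0$.*

*Proof.* Put $\mu_0=Lf_0$. Say that a family of disjoint signed blocks *describes* $\mathcal S$ if the part $\mu_{\rm out}$ of $\mu_0$ outside them has finite support and
$$L\mathcal S=\Big\{\mu_{\rm out}+\sum_r\epsilon_r\mu_r:\ \mu_r\in\mathcal P(A_r,|\mu_0|)\Big\}. \tag{4.5}$$

*Step 1: the plateaus of a certificate describe $\mathcal S$.* Give each plateau the sign of the certificate. If $f\in\mathcal S$, then $f-f_0$ vanishes outside the plateaus by Lemma 4.4. Applying Lemma 4.7 on each plateau gives the inclusion $\subset$ in (4.5). Conversely, a measure on the right side comes from an interpolant by Lemma 4.7. It has the same norm as $\mu_0$ because $1\in V(A_r)$.

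*Step 2: we may assume that $|\mu_0|$ is interior on every block.* We use facial reduction in the sense of [2]. Suppose $\int_Au\,d|\mu_0|=0$ for a block $A$ of the family and a nonzero $u\in V(A)$ with $0\le u\le1$. Every $\mu\in\mathcal P(A,|\mu_0|)$ is then carried by $\{u=0\}$.

By Lemma 4.7, the difference between $\mu$ and the restriction of $|\mu_0|$ to $A$ equals $Lg$, where $g$ vanishes outside $A$ and at the sites. Lemma 4.4, with $\eta=1-u$, shows that $g$ vanishes outside the plateaus of $1-u$. As in Step 1, replacing $A$ by these plateaus preserves (4.5). For the reverse inclusion, note that $V(A)$ restricts into $V(A')$ for each block $A'\subset A$. Each replacement removes at least one cell, so the process stops.

*Step 3: parts (i)–(iii).* Part (i) is (4.5) restated through Lemma 4.7. By Lemma 4.8(a), some solution can be perturbed by any sufficiently small smooth bump inside any cell of any block. So the union of the blocks is the closure of the set where solutions disagree, and it depends only on the data.

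Lemma 4.8 now gives (ii) and (iii), apart from the inequality in (4.4). Suppose a sparsest solution had more than $\dim U$ knots. Some nonzero measure on those knots would annihilate $U$. Add a multiple of it until the first coefficient vanishes. No sign changes, so the result is a sparser solution, a contradiction.

*Step 4: part (iv).* Suppose $\eta\in U$ is constant near a point $z$ that is not a site. Let $k_-$ and $k_+$ count its knots in $I_-=(-\infty,z)$ and $I_+=(z,\infty)$. Apply the remaining $m-1$ factors to $\eta_\varepsilon'$, in the order used in Lemma 4.4. All of them score at $z$, and $N_0-1+n_\pm$ of them score at $\pm\infty$. So, for small $\varepsilon$ and on each side where $\eta$ is not constant,
$$1\le\operatorname{pk}(\eta_\varepsilon';I_\pm)\le k_\pm-N_0-n_\pm+1. \tag{4.6}$$
A certificate with a plateau is nonconstant on both sides. Therefore $M\ge k_-+k_+\ge m+N_0$.

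Conversely, let $M\ge m+N_0$. The elements of $U$ that use only the first $m+N_0$ sites form a space of dimension $m$. Let $A$ be the cell whose left end is site number $N_0+n_-$. Being constant on $A$ imposes at most $m-1$ linear conditions, so some nonzero $\eta$ in this space is constant there.

By (4.6), $\eta_\varepsilon'$ does not change sign on either side, so $\eta$ is monotone on each side of $A$. Since $\eta\in C_0(\mathbb R)$, we may scale it so that $0\le\eta\le1$ and $\eta=1$ on $A$. Choose $f$ with $Lf$ equal to Lebesgue measure on $A$, and put $y_i=f(x_i)$. Then $\eta$ certifies that $f\in\mathcal S$. As $f$ is not a spline, $R>0$. ∎

## 5. Pólya-Admissible Operators

The product formula $\sin(\pi s)/(\pi s)=\prod_{j\ge1}(1-s^2/j^2)$ shows that the logistic distribution is a Pólya law. Differentiating each activation gives the following table.

| Activation | $Q(s)$ | $E(s)$ | Unique for all labels |
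|---|---|---|---|
| $1/(1+e^{-x})$ | $s$ | $\sin(\pi s)/(\pi s)$ | always |
| $\tanh x$ | $s/2$ | $\sin(\pi s/2)/(\pi s/2)$ | always |
| $\operatorname{erf}x$ | $s/2$ | $e^{-s^2/4}$ | always |
| $\log(1+e^x)$ | $s^2$ | $\sin(\pi s)/(\pi s)$ | always |
| $e^{-x^2}$ | $\pi^{-1/2}$ | $e^{-s^2/4}$ | always |
| $e^{-\lvert x\rvert}$ | $1/2$ | $1-s^2$ | always |
| $x_+^{m-1}/(m-1)!$ | $s^m$ | $1$ | iff $M<2m$ |
| ELU | $s^2$ | $1-s$ | iff $M<5$ |

The ELU equals $x$ for $x\ge0$ and $e^x-1$ otherwise. It is the only entry that is not reflectable.

For exponential splines, the condition for uniqueness is also necessary.

**Corollary 5.1.** *Let $P$ be any real polynomial of degree $m\ge2$. The problem of minimizing $\|P(D)f\|_{\mathcal M}$ over continuous interpolants has a unique solution for every data set with $M>m$ if and only if all roots of $P$ are real and nonzero.*

*Proof.* If all roots are real, apply Theorems 4.6 and 4.9(iv) with $Q=P$ and $E=1$. If $a+ib$ is a root with $b>0$, take $x_j=j\pi/b$ and $y_j=0$. Both $0$ and $e^{ax}\sin bx$ are then solutions. ∎

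## 6. Other Neural Network "Norms"

For $\sigma(x)=x_+^{m-1}/(m-1)!$, rescaling each neuron turns the penalty $\frac12\sum_n(v_n^2+|w_n|^{2m-2})$, with unconstrained $w_n$, into that of section 3; see [17] and [18, Proposition 6.1]. Theorem 4.9 therefore describes its minimizers too.

The sigmoid, tanh, erf and softplus cannot be rescaled in this way. For them, the constraint $|w_n|=1$ can be relaxed to a bound.

**Proposition 6.1.** *Let $m=\infty$, let $Q$ be a multiple of $s^{N_0}$ with $N_0\ge1$, and let $\sigma$ be reflectable. Every interpolating network (3.1) with $|w_n|\le1$ has $\|v\|_1\ge C_*$. If equality holds, the network computes $f_*$, and $|w_n|=1$ whenever $v_n\ne0$.*

*Proof.* By reflection we may assume $w_n\ge0$. Let $0<w<1$, and let $\xi$ have law $\Lambda$. Then $Q(D)[\sigma(w\cdot+b)]$ is $w^{N_0-1}$ times the density of $(\xi-b)/w$.

We use the classical self-decomposability of the Gaussian and exponential laws [14]. For the latter it is the identity
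$$\frac{1+as}{1+as/w}=w+\frac{1-w}{1+as/w}.$$
Applied term by term, it shows that $(\xi-b)/w$ has law $\Lambda*\kappa$, where $\kappa$ is a probability measure with unbounded support. The centered series defining $\kappa$ converges because $\sum a_j^2<\infty$.

Thus $\mu_n=L[\sigma(w_n\cdot+b_n)]$ equals $w_n^{N_0-1}\kappa_n$ when $0<w_n<1$, and it is zero when $w_n=0$. A certificate $\eta$ lies in $C_0(\mathbb R)$, so $|\int\eta\,d\mu_n|<1$ whenever $w_n<1$. The claims follow from $C_*=\sum v_n\int\eta\,d\mu_n$ and Theorem 4.6. ∎

**Corollary 6.2.** *Let $L$ be nonexceptional.*

*(a) Interpolating networks of arbitrary widths whose "norms" tend to $C_*$ converge pointwise to $f_*$.*

*(b) For each $\beta>0$, the functional $\sum_i(f(x_i)-y_i)^2+\beta\|Lf\|_{\mathcal M}$ has exactly one minimizer. It is a spline with at most $M-N_0$ knots.*

*Proof.* (a) Every weak* limit point of the measures $L\varphi$ is optimal, so they converge to $Lf_*$. Fix a point $x$ that is not a site. Adjoin it as a site, and choose $\lambda$ with coefficient $1$ at $x$, which is possible by Fact 2.3. Then $\varphi(x)=\int\eta_\lambda\,d(L\varphi)-\sum_{i\le M}\lambda_iy_i$, and this tends to $f_*(x)$.

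(b) The value $C_*$ is a seminorm in the labels. So the problem reduces to a coercive, strictly convex problem for the fitted values. Apply Theorem 4.6 to those values. ∎

## 7. Examples and Discussion

The bound $M-N_0$ is attained for every Pólya-admissible operator and all sites. If the labels alternate strictly in sign, every interpolant has at least $M$ peaks. Corollary 4.3(b) then gives $N_*=M-N_0$.

For other data, half this width can be exactly what is needed. Let $L=D^m$ and $M\ge2m$. Sample an $f$ for which $D^mf$ is Lebesgue measure on $A=[x_m,x_{M-m+1}]$. The sum of the $M-m$ normalized B-splines on the sites is a certificate that equals $1$ exactly on $A$, and Lebesgue measure is interior there. So (4.4) gives $N_*=\lceil(M-m)/2\rceil$, and every larger number of knots also occurs. In particular, minimum "norm" cubic networks on eight points can have arbitrarily many knots, while on five to seven points the minimizer is always unique.

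## 8. Conclusions and Future Work

For Pólya-admissible activations, minimum "norm" interpolation selects a single spline unless the transfer function is a polynomial vanishing at zero. In that case all ambiguity is confined to disjoint blocks, and their sizes determine the least width through (4.4).

*Other operators.* The peak count needs real first-order factors. It does not cover the fractional operators considered in [18], or multivariate networks. For nonreal roots we have shown only that uniqueness can fail.

*Computation.* The blocks are found from a certificate by at most $M-1$ finite-dimensional reductions. For $D^2$ they can be read directly from the data [8]. We do not have such a rule at higher orders.

## Appendix A. Proof of Lemma 4.8

An $n$-dimensional subspace of $C(A)$ is a *Chebyshev space* if its nonzero elements have at most $n-1$ zeros. Such a space has two classical properties [13, Theorem I.5.1 and Chapter II, §§2–3].

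- **(A1)** If $2K<n$, any $K$ points are zeros of some nonzero nonnegative element.
- **(A2)** Every positive measure agrees on the space with a positive measure supported on at most $\lceil n/2\rceil$ points.

Now let $W\subset C(A)$ have dimension $n$, with $\operatorname{pk}(u;A)\le n$ for all $u\in W$. We claim that $W$ satisfies (A1), and also (A2) if $1\in W$. We use the standard smoothing argument [12, 15].

Extend each $u$ linearly to zero over the two unit intervals adjacent to $A$, and by zero beyond them. This adds no peaks. Convolving with a Gaussian then gives a Chebyshev space, by analyticity, (P2) and Corollary 4.3(a). As the variance tends to zero, the smoothed functions converge uniformly on $A$. Property (A1) passes to the limit after normalizing coefficients. Property (A2) passes to a weak* limit, since $1\in W$ bounds the masses.

This applies to $V(A)$, and to any enlargement of it by functions $G(z-\cdot)$ with $z$ an interior point that is not a site. Indeed, with $k$ interior knots in all, the dimension is $m+k$, and Lemma 4.2 gives $\operatorname{pk}\le m+k$.

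(a) By compactness, for small $c>0$ the functional $u\mapsto\int_Au\,d\mu-c\int_Au\,dt$ is nonnegative on the nonnegative elements of $V(A)$. Since $1\in V(A)$, it extends to a positive measure on $A$. Add $c\,dt$, and call the result $\mu^\circ$.

(b) Since $\mu$ is interior, (A1) rules out $2K<d$. If $2K\ge d$, enlarge $V(A)$ to dimension $2K$ and apply (A2) to $\mu^\circ$. The resulting measure has at most $K$ atoms. It cannot have fewer, by (A1) and the full support of $\mu^\circ$.

(c) Let $d$ be odd, and adjoin one function $G(z-\cdot)$. Let $\psi\ne0$ be its component orthogonal to $V(A)$ in $L^2(A)$. For small $|c|$, the measures $\mu^\circ+c\psi\,dt$ lie in $\mathcal P(A,\mu)$ and give distinct integrals to $G(z-\cdot)$. By (A2), they yield distinct members with $(d+1)/2$ atoms.

Let $d$ be even, and suppose $\mu_1\ne\mu_2$ are members with $d/2$ atoms each. Write $\mu_1-\mu_2=Lg$ as in Lemma 4.7. Let $(\alpha,\beta)$ be a maximal interval on no subinterval of which $g$ vanishes, and let it contain $k$ sites. The count (4.2), with two flat ends, shows that $g$ has at least $k+m+1$ knots in $[\alpha,\beta]$.

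Let $p$ and $q$ count the interior sites of $A$ that are at most $\alpha$ and at least $\beta$, respectively. Then $d=m+k+p+q$. The functions $G(x_i-\cdot)$ for the first $p$ of these sites vanish on $[\alpha,\infty)$. Every factor therefore scores at $+\infty$, and their span satisfies $\operatorname{pk}\le p$. By (A1) and interiority, each of $\mu_1,\mu_2$ has at least $p/2$ atoms to the left of $\alpha$.

The anticausal fundamental solution gives, in the same way, at least $q/2$ atoms to the right of $\beta$. So each measure has at most $(k+m)/2$ atoms in $[\alpha,\beta]$. Then $g$ has at most $k+m$ knots there, a contradiction. ∎
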